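# Splitting the ties: a simpler analysis of RankBoost+

Claude

*Autonomous unpublished manuscript*

**Abstract**
RankBoost+ is a boosting algorithm for ranking that charges a tied pair the average of the losses of a correct and a reversed pair. Its main guarantee, due to Connamacher, Pancha, Liu and Ray, is an exponential bound on the empirical rank loss. We give a short, self-contained proof of this theorem. The factor by which the algorithm rescales a tied pair is a convex combination of the factors for the other two kinds of pair, so the normalizer of each round can be evaluated in one line. The same observation gives a complete proof of the companion convergence theorem, including the case in which the loss has no minimizer.

**Keywords** Ranking · Boosting · Ties · Coordinate descent

## 1 Introduction

Suppose that a reader has told us which of two books she prefers, for many pairs of books, and we want a scoring function that agrees with her. A yes-or-no question, such as whether a book is a biography, is a crude scoring function. It orders some pairs correctly, reverses others, and ties the rest. RankBoost (Freund et al. 2003) combines such weak rankers into an accurate one, much as AdaBoost (Freund and Schapire 1997) combines weak classifiers.

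Connamacher et al. (2020) introduced RankBoost+, which treats a tie as half an error. Their main result (their Theorem 2) bounds the rank loss of the ensemble by a quantity that decays exponentially as long as the weak rankers keep an edge. Theirs is the only proof of it that we know. It defines a surrogate loss, shows that the surrogate dominates the rank loss, and identifies the surrogate with a product of normalizers. It then bounds that product in fourteen displayed steps, which pass from hyperbolic functions to exponentials and back.

In this paper, we remove that calculation. We divide the weight of the tied pairs between the correct and the reversed pairs, which leaves two numbers that sum to one. The resulting proof needs neither the surrogate nor any lemma of the original paper. We also prove their second guarantee (their Theorem 3), that the surrogate converges to its optimal value.

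The argument has clear antecedents. Bounding an error by a product of normalizers of the form $2\sqrt{pq}$ is the classical analysis of AdaBoost (Freund and Schapire 1997; Schapire and Singer 1999). Splitting ties into *equal* halves appears in Eqs. (38) and (39) of Connamacher et al. (2020), where it explains a weight rule of Freund et al. (2003). That split applies to a ranker whose current weight is zero. Our contribution is to use an unequal split, which is exact in every round.

Section 2 describes the algorithm. Section 3 evaluates the normalizer and states the theorems. Appendix A contains their proofs, and Appendix B gives an example in which no minimizer exists.

## 2 RankBoost+

The sample consists of $m$ critical pairs $(x_i,x_i',y_i)$, where $y_i=+1$ if $x_i'$ should be ranked above $x_i$ and $y_i=-1$ if it should be ranked below. The *margin* of a real-valued ranker $g$ on pair $i$ is
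$$\rho_i(g)=y_i\bigl(g(x_i')-g(x_i)\bigr).$$
The pair is *correct*, *reversed* or *tied* according as the margin is positive, negative or zero. The two rank losses are
$$\hat R_1(g)=\frac1m\sum_{i=1}^m \mathbf 1_{\rho_i(g)\le 0},\qquad 
\hat R_2(g)=\frac1m\sum_{i=1}^m\Bigl(\mathbf 1_{\rho_i(g)<0}+\tfrac12\mathbf 1_{\rho_i(g)=0}\Bigr).$$

### 2.1 The algorithm

Let $\mathscr H'$ be a nonempty set of weak rankers with values in $\{0,1\}$. At the start of round $t$, the algorithm holds a distribution $D_t$ on the pairs and an accumulated weight $\eta_t(f)$ for each $f\in\mathscr H'$. Initially $D_1$ is uniform and $\eta_1=0$.

For a ranker $f$, put $a=\eta_t(f)$, and let $\varepsilon^+,\varepsilon^-,\varepsilon^0$ be the $D_t$-probabilities of its correct, reversed and tied pairs. Define
$$\delta_t(f)=\varepsilon^--\varepsilon^++\varepsilon^0\tanh a,$$
$$p_t(f)=\varepsilon^++\varepsilon^0\frac{e^{-a}}{2\cosh a},\qquad q_t(f)=\varepsilon^-+\varepsilon^0\frac{e^{a}}{2\cosh a}.$$

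RankBoost+ selects a ranker $h_t$ maximizing $|\delta_t(f)|$, a quantity that takes only finitely many values. We write $\delta_t,p_t,q_t$ for the values at $h_t$, and put $a_t=\eta_t(h_t)$. The algorithm adds
$$\alpha_t=\frac12\ln\frac{p_t}{q_t}$$
to the weight of $h_t$, and sets $D_{t+1}(i)=D_t(i)\,\omega_t(i)/Z_t$, where $Z_t$ is the normalizer and
$$\omega_t(i)=\begin{cases}e^{-\alpha_t}&\text{if $h_t$ is correct on pair $i$,}\\ e^{\alpha_t}&\text{if $h_t$ reverses pair $i$,}\\ \cosh(a_t+\alpha_t)/\cosh a_t&\text{if $h_t$ ties pair $i$.}\end{cases}\tag{1}$$
After $T$ rounds it returns $g=\sum_{t=1}^T\alpha_th_t$. These rules are Eqs. (25), (26) and (32)–(34) of Connamacher et al. (2020).

### 2.2 Perfect rankers

As long as the weights are finite, $D_t$ is positive on every pair. Hence $p_t(f)q_t(f)=0$ only if $f$ is correct on all pairs or reverses all pairs. These are exactly the rankers for which $|\delta_1(f)|$ takes its largest possible value, $1$. If there are any, one is selected in the first round and receives weight $\pm\infty$. The algorithm then stops with the perfect ranking $\pm h_1$. Both rank losses are zero, the surrogate defined below tends to zero along that coordinate, and the guarantees are trivial.

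From now on we assume that no such ranker exists. Then $p_t(f),q_t(f)>0$ and every $\alpha_t$ is finite.

## 3 Simplifying the analysis

### 3.1 Splitting a tie

By the definition of $\cosh$,
$$\frac{\cosh(a+\alpha)}{\cosh a}=\frac{e^{-a}}{2\cosh a}\,e^{-\alpha}+\frac{e^{a}}{2\cosh a}\,e^{\alpha}.\tag{2}$$
So for every weak ranker $f$ and every real $\alpha$,
$$\varepsilon^+e^{-\alpha}+\varepsilon^-e^{\alpha}+\varepsilon^0\frac{\cosh(a+\alpha)}{\cosh a}=p_t(f)\,e^{-\alpha}+q_t(f)\,e^{\alpha}.\tag{3}$$
The two coefficients in (2) have sum $1$ and difference $\tanh a$, which gives
$$q_t(f)+p_t(f)=1,\qquad q_t(f)-p_t(f)=\delta_t(f).\tag{4}$$
For $f=h_t$ and $\alpha=\alpha_t$, the left side of (3) is $Z_t$, and both terms on the right equal $\sqrt{p_tq_t}$. Therefore
$$Z_t=2\sqrt{p_tq_t}=\sqrt{1-\delta_t^2}.\tag{5}$$

### 3.2 The guarantees of RankBoost+

The following is the main theorem. Its proof, in Appendix A, combines (5) with a telescoping product.

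**Theorem 1** (Connamacher et al. 2020, Theorem 2) *After $T$ rounds, the output $g$ of RankBoost+ satisfies*
$$\hat R_2(g)\le\hat R_1(g)\le\prod_{t=1}^T\sqrt{1-\delta_t^2}\le\exp\left[-2\sum_{t=1}^T\left(\frac{\delta_t}{2}\right)^2\right].$$
*In particular, if $|\delta_t|/2\ge\gamma>0$ in every round, then $\hat R_2(g)\le\exp(-2\gamma^2T)$.*

The original statement compares the two ends of this chain. The intermediate bounds can also be extracted from the original proof.

The second theorem concerns the surrogate loss. For a weight vector $\eta:\mathscr H'\to\mathbb R$ with finite support, let
$$F_2(\eta)=\frac1m\sum_{i=1}^m\ \prod_{f\in\mathscr H'}\phi_{i,f}\bigl(\eta(f)\bigr),$$
where $\phi_{i,f}(a)$ is $e^{-a}$, $e^a$ or $\cosh a$ according as $f$ is correct on, reverses or ties pair $i$.

**Theorem 2** (Connamacher et al. 2020, Theorem 3) *RankBoost+ is coordinate descent on $F_2$: each round makes the change of a single weight that decreases $F_2$ the most. Moreover,*
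$$\lim_{t\to\infty}F_2(\eta_t)=\inf_\eta F_2(\eta).$$
*If $\mathscr H'$ is finite and $F_2$ has a unique minimizer, then $\eta_t$ converges to it.*

The original statement speaks of a global minimum, which in general must be read as an infimum (Appendix B). The original proof identifies the coordinate steps and then concludes from convexity without further argument. We supply that argument.

For AdaBoost, convergence to the infimum was proved by Collins et al. (2002); see also Bickel et al. (2006) and Dudík et al. (2022). We use none of these results, but we borrow two ideas. One is to bound suboptimality by the edge times an $\ell_1$ distance, as in Mukherjee et al. (2011, Lemma 3). The other is to play square-summable steps against the harmonic series, a device familiar from the work of Jones (1987) on projection pursuit.

### 3.3 Why does the split work?

Freund et al. (2003) motivate $\hat R_2$ by breaking ties at random, and the same picture explains (2). For each pair and each ranker that ties it, replace the zero margin by an independent fair sign, drawn once for the whole run. Since $\cosh a$ is the mean of $e^{-a}$ and $e^a$, the expected exponential loss is $F_2$.

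Now reweight the outcomes by their exponential loss, as boosting does. If the ranker has weight $a$, its sign becomes $+1$ with probability $e^{-a}/(2\cosh a)$ and $-1$ with probability $e^{a}/(2\cosh a)$. These are the coefficients in (2). Thus $p_t$ and $q_t$ are the weighted accuracy and error of a ranker that never ties. The proofs do not depend on this interpretation.

## 4 Conclusion

Once each tie is split according to the accumulated weight of the ranker, a round of RankBoost+ has the same normalizer as a round of AdaBoost. This replaces the central calculation in the proof of the rank loss bound. It also describes the surrogate exactly along each coordinate, from which convergence follows whether or not a minimizer exists.

## A Proofs of the theorems

**Proof of Theorem 1** Fix a pair $i$, and group the factors of $\prod_t\omega_t(i)$ by the ranker selected. Let $f$ have final weight $w$. If $f$ does not tie the pair, its factors multiply to $e^{-w\rho_i(f)}$. If it does, they telescope to $\cosh w\ge 1=e^{-w\rho_i(f)}$. Multiplying over $f$,
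$$\prod_{t=1}^T\omega_t(i)\ \ge\ e^{-\rho_i(g)}\ \ge\ \mathbf 1_{\rho_i(g)\le0}.$$
The numbers $D_{T+1}(i)=\frac1m\prod_t\bigl(\omega_t(i)/Z_t\bigr)$ sum to one. Together with (5) and $1-x\le e^{-x}$, this gives
$$\hat R_2(g)\le\hat R_1(g)\le\frac1m\sum_{i=1}^m\prod_{t=1}^T\omega_t(i)=\prod_{t=1}^TZ_t=\prod_{t=1}^T\sqrt{1-\delta_t^2}\le\exp\Bigl(-\frac12\sum_{t=1}^T\delta_t^2\Bigr).$$
If $|\delta_t|\ge2\gamma$ for all $t$, the last expression is at most $\exp(-2\gamma^2T)$. □

**Proof of Theorem 2** Round $t$ multiplies the $i$th summand of $F_2$ by $\omega_t(i)$. By induction, $D_t(i)$ is therefore proportional to the $i$th summand of $F_2(\eta_t)$. Writing $\mathbf e_f$ for the unit vector at $f$, we get from (3)
$$F_2(\eta_t+\alpha\mathbf e_f)=F_2(\eta_t)\bigl(p_t(f)e^{-\alpha}+q_t(f)e^{\alpha}\bigr).\tag{6}$$
By (4), the derivative of (6) at $\alpha=0$ is $F_2(\eta_t)\delta_t(f)$. By the inequality of arithmetic and geometric means, its minimum is $F_2(\eta_t)\sqrt{1-\delta_t(f)^2}$, attained at $\alpha=\frac12\ln(p_t(f)/q_t(f))$. So $(h_t,\alpha_t)$ is a best change of one coordinate, and $F_2(\eta_t)$ decreases from $1$ to the limit $\ell=\prod_{t\ge1}\sqrt{1-\delta_t^2}$.

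Suppose that $c=\ell-F_2(u)>0$ for some weight vector $u$. Then $\ell>0$, which forces $\sum_t\delta_t^2<\infty$. By (4), $\alpha_t=-\operatorname{artanh}\delta_t$, so $|\alpha_t|\le2|\delta_t|$ for large $t$, and $\sum_t\alpha_t^2<\infty$ as well. The Cauchy–Schwarz inequality gives a constant $C>0$ such that, for all $t$,
$$\|\eta_t-u\|_1\le\|u\|_1+\sum_{s<t}|\alpha_s|\le C\sqrt t .$$
The function $F_2$ is convex, because expanding each $\cosh$ writes it as a positive combination of exponentials of linear functions. Using $F_2(\eta_t)\le1$ and $|\delta_t(f)|\le|\delta_t|$, we obtain
$$c\le F_2(\eta_t)-F_2(u)\le F_2(\eta_t)\sum_f\delta_t(f)\bigl(\eta_t(f)-u(f)\bigr)\le C\sqrt t\,|\delta_t|.$$
Thus $\delta_t^2\ge c^2/(C^2t)$ for every $t$, contradicting $\sum_t\delta_t^2<\infty$. Hence $\ell=\inf F_2$.

Finally, let $\mathscr H'$ be finite and let $\eta^*$ be the unique minimizer. The minimum of $F_2$ on any sphere about $\eta^*$ exceeds $F_2(\eta^*)$, and by convexity it bounds $F_2$ from below outside the sphere. So $\eta_t$ eventually stays inside every such sphere. □

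## B The infimum need not be attained

Take three items and the two critical pairs $(z_1,z_2,+1)$ and $(z_2,z_3,+1)$. Let $f_1$ be the indicator of $\{z_2,z_3\}$ and $f_2$ the indicator of $\{z_3\}$. Each ranker is correct on one pair and ties the other, so neither is perfect and their margin vectors are linearly independent. With weights $a$ and $b$,
$$F_2(a,b)=\tfrac12\bigl(e^{-a}\cosh b+e^{-b}\cosh a\bigr)=\tfrac12\bigl(\cosh(a-b)+e^{-a-b}\bigr).$$
This exceeds $\frac12$ everywhere and tends to $\frac12$ as $a=b\to\infty$.
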